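# WHEN DOES BOOSTING INDUCE RATIONAL BEHAVIOR?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient seller commits to a distribution of offers, and a buyer infers a binary quality by running AdaBoost on past data. I characterize the base classes of finite VC dimension for which some stopping rule gives the seller, in the limit, what she would earn against a rational buyer. The guarantee covers all games with continuous payoffs and finitely many actions in which best replies depend on boundedly many base classifiers. The condition is that the base classifiers weakly learn each continuous function and *their own pairwise products*. For trees with hyperplane splits on $d$-dimensional offers, it holds if and only if the depth is at least $d$, although depth one is already statistically consistent. At depth one, the seller can make the buyer wrong with limiting probability at least $1-1/d$. For thresholds on a line, a randomized stopping rule succeeds, but no deterministic nondecreasing rule does. Throughout, the number of boosting rounds on $n$ observations diverges and is $o(n/\log n)$.

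## 1. Introduction

When a buyer follows a statistical algorithm, the seller chooses the distribution on which that algorithm is trained. Cho and Libgober (2020) ask whether such a buyer can nevertheless act as if he were rational. They propose boosting, which combines crude classifiers into an elaborate one. Their argument rests on weak learnability: on any finite set of prices, some threshold beats a random guess. This advantage shrinks as the seller adds prices, so their final algorithm first sorts prices into finitely many bins. That leaves open when boosting itself delivers rationality, and which property of the base classifiers decides the matter.

Statistical consistency is not that property. Suppose that offers have two attributes, that the buyer wants to purchase when high quality is more likely than low, and that he boosts halfplanes. He eventually learns the rational reply to any fixed strategy. Now let the seller use four kinds of offers.

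| Signs of the attributes | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| Quality | low | high | high | low |
| Probability | 1/5 | 1/5 | 1/5 | 2/5 |

The signs reveal quality perfectly. The seller also scatters the sizes of the attributes over many orders of magnitude, using more of them the more patient she is. For almost all of her discounted horizon, the buyer then purchases at $(+,+)$ and nowhere else. He buys only lemons.

This paper identifies exactly what is missing. Theorem 6.1 shows that AdaBoost, with a suitable stopping rule, induces rationality if and only if two conditions hold. One is a familiar approximation property for continuous functions. The other is that whenever the *product of two base classifiers* predicts quality, some single base classifier predicts it too, with an advantage that does not depend on the number of offers. When both hold, one stopping rule works across games and uses no information about payoffs. When either fails, one game defeats every stopping rule in the range considered, including rules that depend on the data.

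For decision trees the criterion is explicit (Theorem 6.2): **the depth must be at least the dimension of the offer**, even when splits can be arbitrary hyperplanes. Cho and Libgober's thresholds on a line sit exactly on this boundary. Even there, tuning matters. Every deterministic nondecreasing stopping rule in the range considered can be exploited (Theorem 6.3).

The results concern a single algorithmic buyer, binary quality, a stationary seller, and the limit of high patience. They require finite VC dimension, a diverging number $o(n/\log n)$ of rounds, and best replies that the base classifiers can express. Section 4.4 discusses the scope further.

Section 2 reviews related work. Sections 3 and 4 give the model, and Section 5 treats a fixed seller strategy. Section 6 states the results, and Sections 7–9 develop the arguments. Longer proofs are in the Appendix.

## 2. Literature

Rubinstein (1993) showed how a seller exploits buyers who are confined to threshold rules. Cho and Libgober (2020) respond with boosting. Cho and Libgober (2021) extend the approach to general sender-receiver games with multidimensional offers, handling continuous offers by discretization or smoothing. I study AdaBoost on the raw offers, so my negative results do not contradict results about preprocessed data.

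No-swap-regret or calibrated learning holds a strategic opponent to her commitment value (Deng, Schneider, and Sivan (2019); Haghtalab, Podimata, and Yang (2023); Lin and Chen (2024)). These papers assume such a guarantee or design an algorithm to obtain it. Here the algorithm is given, the number of offers is unbounded, and the question is whether the guarantee holds.

The closest technical work is on multicalibration (Hébert-Johnson, Kim, Reingold, and Rothblum (2018)). Błasiok et al. (2023b) characterize smooth calibration of a given predictor by the absence of profitable post-processing. Błasiok et al. (2023a) show that loss minimizers over families closed under composition are multicalibrated at most model sizes. My sufficiency proof adapts their argument to AdaBoost's greedy path on finite samples. It then uses the simulation idea of Dwork et al. (2021). Globus-Harris et al. (2023) and Haimovich et al. (2026) obtain calibration from boosting procedures that feed predictions back into the weak learner. The main additions here are the converse, the depth threshold, and the failure of deterministic stopping. The product condition is a distribution-free relative of the classical link between conditional expectations and algebras of functions (Bahadur (1955)).

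Bartlett and Traskin (2007) prove consistency of AdaBoost stopped after $n^a$ rounds, $0<a<1$, for sufficiently rich base classes of finite VC dimension. Breiman (2004) studies the approximation power of axis-parallel trees. Long and Servedio (2010) defeat convex boosting with a small dictionary of features. My counterexamples show that a seller can force a class with universal approximation power to act like a small dictionary.

## 3. Baseline Model

### 3.1. Strategies and payoffs

Offers $p$ lie in an infinite compact metric space $P$. Quality is $\theta\in\{-1,1\}$, with $\mathbf P(\theta=1)=\pi\in(0,1)$. The buyer sees $p$ and chooses $a$ from a finite set $A$. The seller receives $u(\theta,p,a)$ and the buyer receives $v(\theta,p,a)$. Both are continuous in $p$.

A *strategy* $\sigma$ is a finitely supported distribution of $(\theta,p)$ with the given prior. There is no bound on the size of its support. The model includes monopoly pricing under adverse selection, as well as binary-state persuasion (Kamenica and Gentzkow (2011)).

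### 3.2. Rational buyers

A rule $a(\cdot)$ is a *rational reply* to $\sigma$ if $a(p)$ maximizes $\mathbf E_\sigma[v(\theta,p,a)\mid p]$ at every offer in the support. The resulting distribution of $(\theta,p,a(p))$ is a *rational outcome*. Define

$$V^+=\sup_\sigma\max_{a(\cdot)}\mathbf E_\sigma u,\qquad V^-=\sup_\sigma\min_{a(\cdot)}\mathbf E_\sigma u,$$

where $a(\cdot)$ ranges over rational replies to $\sigma$. These are the seller's commitment values under favorable and unfavorable tie-breaking.

## 4. The Machine Game

### 4.1. Classifiers

The *base class* $\mathcal H$ is a set of functions $P\to\{-1,1\}$. It contains the constants, is closed under negation, and has finite VC dimension $D$. An *ensemble* is a finite sum $F=\sum_i c_ih_i$ with $h_i\in\mathcal H$. Its *norm* is $\|F\|=\sum_i|c_i|$.

A *labelled distribution* $\mu$ is any finitely supported distribution of $(\theta,p)$. The *edge* of a function $f$ under $\mu$ is $\mathbf E_\mu[\theta f(p)]$.

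### 4.2. Adaptive Boosting

Given $n$ observations, write $\sigma_n$ for their empirical distribution and $\mathbf E_n$ for the corresponding expectation. The loss of a score $F$ is

$$L_n(F)=\mathbf E_n e^{-\theta F(p)}.$$

AdaBoost (Schapire and Freund (2012)) starts from $F_0=0$. In round $t$ it forms the distribution $w_t\propto\sigma_ne^{-\theta F_{t-1}}$ and picks $h_t\in\mathcal H$ with the largest edge $\gamma_t$ under $w_t$. Ties are broken by any fixed rule. It then sets

$$\alpha_t=\operatorname{artanh}\gamma_t,\qquad F_t=F_{t-1}+\alpha_th_t.$$

The estimate of $\mathbf E[\theta\mid p]$ is $\tanh F_t(p)$, as in Friedman, Hastie, and Tibshirani (2000). If $\gamma_1=1$, put $F_t=\infty\cdot h_1$ for all $t\ge1$, with loss zero. Otherwise every $\gamma_t$ is less than one.

Call $F_{t-1}+\alpha h_t$, with $\alpha$ finite and $0\le\alpha\le\alpha_t$, a *partial iterate of order $t$*.

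**Lemma 4.1.** *The following hold for every sample, with constants independent of the sample.*

*(a) $L_n(F_t)=L_n(F_{t-1})/\cosh\alpha_t$.*

*(b) For each $\eta\in(0,1)$ there is $K$ such that every partial iterate of order $t$ with loss at least $\eta$ has squared coefficients summing to at most $K$. Its norm is therefore at most $\sqrt{Kt}$.*

*(c) For all $B$ and $\eta>0$ there is $t^*$ such that $L_n(F_t)\le L_n(G)+\eta$ whenever $t\ge t^*$ and $\|G\|\le B$.*

*Proof.* See Appendix A. Part (c) is known, with a polynomial rate, from Mukherjee, Rudin, and Schapire (2013). □

### 4.3. Timing

A *stopping rule* specifies the number $T_n$ of rounds to run on $n$ observations. It may depend on the observations and on independent randomization. It is *admissible* if there are deterministic bounds $\underline T_n\le T_n\le\overline T_n$ with

$$\underline T_n\to\infty,\qquad \overline T_n\log n/n\to0.$$

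Let $r(m,p)$ be the buyer's selected optimal action at $p$ when he believes that $\theta$ has mean $m$. A *game* is a tuple $(\pi,A,u,v,r)$ that satisfies the following assumption.

**Assumption 4.2.** There is $k_0$ such that, for each $m\in[-1,1]$, the map $r(m,\cdot)$ is a function of at most $k_0$ base classifiers, which may depend on $m$.

Play proceeds as follows.

1. The base class and the stopping rule are fixed.
2. Knowing both, the seller commits to $\sigma$.
3. In period $n=0,1,\dots$, the buyer trains $F_{T_n}$ on the $n$ past observations. A new pair $(\theta,p)$ is drawn from $\sigma$. He plays $r(\tanh F_{T_n}(p),p)$ and then observes $\theta$. In period zero his score is zero.

Let $\omega_\delta(\sigma)$ be the average distribution of $(\theta,p,a)$, with weight $(1-\delta)\delta^n$ on period $n$. The seller's value is $V_\delta=\sup_\sigma\int u\,d\omega_\delta(\sigma)$.

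**Definition 4.3.** A stopping rule *induces rationality* if, in every game,

$$V^-\le\liminf_{\delta\to1}V_\delta\le\limsup_{\delta\to1}V_\delta\le V^+.$$

### 4.4. Discussion of the model

With ties broken in a fixed order, Assumption 4.2 holds whenever $v$ does not depend on $p$. It also holds for the purchase payoff $a(v_\theta-p)$ when $\mathcal H$ contains thresholds, and for any $v$ affine in $p$ when $\mathcal H$ contains halfspaces.

Admissible rules include $T_n=\lceil n^a\rceil$ for $0<a<1$, and cross-validation between any admissible bounds. The seller chooses $\sigma$ after $\delta$ is given, so convergence for each fixed $\sigma$ does not suffice.

The model differs from that of Cho and Libgober (2020). The buyer refits AdaBoost on realized qualities, whereas theirs adds one round per period using estimated labels. There is also no second group of buyers who know $\sigma$, and I make no positive claim about markets with such buyers. Finally, Definition 4.3 concerns the market outcome. It does not require the buyer to decode information that the seller hides in her offers at no gain to herself.

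## 5. A Preliminary Benchmark

The following is the agnostic form of weak learnability (see Kalai and Kanade (2009)).

**Definition 5.1.** $\mathcal H$ *weakly learns* a class $\mathcal G$ of functions $P\to[-1,1]$ if for each $\varepsilon>0$ there is $\gamma>0$ with this property: under every labelled distribution, if some member of $\mathcal G$ has edge at least $\varepsilon$, then some member of $\mathcal H$ has edge at least $\gamma$.

The two conditions of the main theorem are:

- **(W1)** $\mathcal H$ weakly learns $\{hh':h,h'\in\mathcal H\}$.
- **(W2)** $\mathcal H$ weakly learns $\{g\}$ for each continuous $g:P\to[-1,1]$.

For such a $g$, let $\mathcal G(s,g)$ consist of the functions $g\cdot\varphi(h_1,\dots,h_s)$, where $h_i\in\mathcal H$ and $\varphi:\{-1,1\}^s\to[-1,1]$.

**Lemma 5.2.** *(a) If $\mathcal H$ weakly learns $\mathcal G$, then for each $\varepsilon>0$ there is $B$ such that, on any finite set, each member of $\mathcal G$ is within $\varepsilon$ of an ensemble of norm at most $B$.*

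*(b) Under (W1), $\mathcal H$ weakly learns the products of $s$ base classifiers, for each $s$.*

*(c) Under (W1) and (W2), $\mathcal H$ weakly learns each $\mathcal G(s,g)$.*

Against a fixed strategy, (W2) alone is enough.

**Proposition 5.3.** *Assume (W2) and fix an admissible rule. For each $\sigma$, the probability that the buyer uses a rational reply tends to one as $n\to\infty$. Hence $\liminf_{\delta\to1}V_\delta\ge V^-$.*

Both proofs are in Appendix A. Halfspaces satisfy (W2) in every dimension. Indeed, linear combinations of exponentials of linear functions are dense by Stone–Weierstrass, and each such exponential is a uniform limit of ensembles of parallel halfspaces.

## 6. Statement of the Main Results

**Theorem 6.1.** *In the model of Sections 3 and 4, some admissible stopping rule induces rationality if and only if (W1) and (W2) hold. More precisely:*

*(a) If both hold, a randomized rule that depends only on $\mathcal H$ and $n$ induces rationality. Under this rule, for any game and any strategies $\sigma_\delta$, every weak limit point of $\omega_\delta(\sigma_\delta)$ as $\delta\to1$ lies in the closed convex hull of the rational outcomes.*

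*(b) If either fails, there is one game, with at most three actions and with $v$ independent of $p$, in which $\liminf_{\delta\to1}V_\delta>V^+$ under every admissible rule.*

Now let $P=[-1,1]^d$. A *query* equals $1$ if $\ell(p)\ge0$ and $-1$ otherwise, where $\ell$ is affine. Let $\mathcal H_k$ be the decision trees of depth at most $k$, where $k\ge1$, with such queries and with leaves in $\{-1,1\}$. These classes have finite VC dimension, and $\mathcal H_1$ is the class of halfspaces.

**Theorem 6.2.** *(a) With base class $\mathcal H_k$, some admissible rule induces rationality if and only if $k\ge d$.*

*(b) Consider the game with $\pi=1/2$ in which the buyer wants to guess $\theta$ and the seller earns the probability that he is wrong, so that $V^+=1/2$. If $q$ is an odd positive integer with $qk\le d$, then under every admissible rule*

$$\liminf_{\delta\to1}V_\delta\ge\frac{q}{q+1}.$$

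*Both statements also hold if each query is restricted to a single coordinate.*

**Theorem 6.3.** *Let $d=k=1$. There is a game in which $\limsup_{\delta\to1}V_\delta>V^+$ under every admissible rule that is a deterministic nondecreasing function of $n$.*

Theorem 6.3 covers the schedules $\lceil n^a\rceil$. The seller chooses the number of prices so that training stops when the buyer has only partly learned their meaning. The proof is in Appendix D.

## 7. A Stopping Rule That Induces Rationality

Suppose the buyer's estimate is biased on the offers where he takes some action. That set is a Boolean combination of base classifiers. Under (W1), further boosting can detect the bias and reduce the loss. The loss cannot fall forever, so among widely spaced stopping times, few have a large bias.

Assume (W1) and (W2). Fix a sequence $g_1=1,g_2,\dots$ that is uniformly dense in the continuous functions $P\to[-1,1]$. Define

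$$\operatorname{cal}_{s,i}(F;\mu)=\sup\Big\{\big|\mathbf E_\mu[(\theta-\tanh F)\,b]\big|:\ b\in\mathcal G(s,g_l),\ l\le i\Big\}.$$

**Lemma 7.1.** *For all positive integers $t,s,i$ and all $\eta>0$, there is $t'>t$ such that, on every sample,*

$$\operatorname{cal}_{s,i}(F_t;\sigma_n)^2\le4\big(L_n(F_t)-L_n(F_{t'})\big)+\eta.$$

*Moreover, for fixed $t,s,i$, the expectation of $|\operatorname{cal}_{s,i}(F_t;\sigma_n)-\operatorname{cal}_{s,i}(F_t;\sigma)|$ tends to zero as $n\to\infty$, uniformly over labelled distributions $\sigma$.*

*Proof.* See Appendix B. □

### 7.1. Description

Put $t_1=1$. Obtain $t_{j+1}$ from Lemma 7.1 with $t=t_j$, $s=4^{t_j}$, $i=j$ and $\eta=2^{-j}$. Write $C_j(\mu)=\operatorname{cal}_{4^{t_j},j}(F_{t_j};\mu)$. The losses telescope, so on every sample

$$\sum_jC_j(\sigma_n)^2\le5.$$

Choose $J(n)\to\infty$ so slowly that $t_{2J(n)}\le\sqrt n$ for large $n$ and

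$$\max_{j\le2J(n)}\ \sup_\sigma\ \mathbf E|C_j(\sigma_n)-C_j(\sigma)|\to0.$$

**The rule draws $j$ uniformly from $\{J(n)+1,\dots,2J(n)\}$ and sets $T_n=t_j$.** It is admissible. By Cauchy–Schwarz, $\mathbf E\,C_j(\sigma_n)\le\sqrt{5/J(n)}$ for this random $j$. Therefore

$$\sup_\sigma\mathbf E\,C_j(\sigma)\to0. \tag{7.1}$$

### 7.2. Proof of Theorem 6.1(a)

Fix a game, a strategy $\sigma$, and a trained score $F=F_{t_j}$. Let $a(p)=r(\tanh F(p),p)$. The score takes at most $2^{t_j}$ values, so $a(\cdot)$ is a function of at most $t_j+k_02^{t_j}$ base classifiers. This number is at most $4^{t_j}$ for large $n$.

Define

$$\sigma'(\theta,p)=\sigma(p)\,\frac{1+\theta\tanh F(p)}2,$$

where $\sigma(p)$ is the probability of offer $p$. The rule $a(\cdot)$ is exactly optimal for the buyer under $\sigma'$.

Write any continuous $f(\theta,p,a)$ as $f_0(p,a)+\theta f_1(p,a)$. Evaluating at $a=a(p)$,

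$$\mathbf E_\sigma f-\mathbf E_{\sigma'}f=\sum_{a\in A}\mathbf E_\sigma\big[(\theta-\tanh F)\,f_1(p,a)\,\mathbf 1\{a(p)=a\}\big].$$

After scaling, each $f_1(\cdot,a)$ is arbitrarily close to some $g_l$. By (7.1), the expected absolute value of this difference tends to zero uniformly in $\sigma$.

Taking $f=\theta$ shows that the prior $\pi'$ of $\sigma'$ tends to $\pi$ in the same sense. To restore the prior exactly, mix $\sigma'$ with an unused offer that reveals the underrepresented quality, and let the buyer reply optimally to that offer. The weight needed is at most $|\pi'-\pi|/\min\{\pi,1-\pi\}$. The result is a rational outcome.

Averaging over samples and periods gives, for every continuous $f$,

$$\limsup_{\delta\to1}\ \sup_\sigma\int f\,d\omega_\delta(\sigma)\ \le\ \sup_{\omega\text{ rational}}\int f\,d\omega.$$

The choice $f=u$ gives the bound $V^+$. The separation theorem gives the statement about limit points, and Proposition 5.3 gives the bound $V^-$. □

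## 8. How the Seller Plants a Score

Suppose that under some labelled distribution no base classifier has a noticeable edge. By tilting it, the seller can make any simple score almost stationary for AdaBoost.

**Lemma 8.1.** *Fix a positive integer $B$ and an admissible rule. For each $\delta$, let $\mu_\delta$ be a labelled distribution under which every base classifier has edge at most $(1-\delta)^2$. Let $F^*_\delta$ be an ensemble with at most $B$ terms and norm at most $B$. Suppose the data are drawn from*

$$\sigma_\delta(\theta,p)\ \propto\ \mu_\delta(\theta,p)\,e^{\theta F^*_\delta(p)}. \tag{8.1}$$

*Then, for each $\eta>0$, the discounted probability that $|F_{T_n}(p)-F^*_\delta(p)|>\eta$ at the current offer tends to zero as $\delta\to1$.*

*Proof.* See Appendix C. □

*Proof of Theorem 6.1(b).* **Suppose (W1) fails.** Then there are $\varepsilon\in(0,1]$, labelled distributions $\mu_i$ whose largest base edges tend to zero, and base classifiers $h_i,h_i'$ with $\mathbf E_{\mu_i}[\theta h_ih_i']\le-\varepsilon$. The negative sign is obtained by negating $h_i$. Let $S_i=\{h_i=h_i'=1\}$. Since $4\cdot\mathbf 1_{S_i}=1+h_i+h_i'+h_ih_i'$,

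$$\mathbf E_{\mu_i}[\theta\mathbf 1_{S_i}]\le-\varepsilon/4+o(1).$$

Put $\kappa=\varepsilon/20$ and $F_i^*=\kappa(h_i+h_i'-1)+c_i$, and define $\sigma^i$ by (8.1). With $c_i=0$, the priors stay away from 0 and 1, because $\mu_i(\theta=1)\to1/2$. Pass to a subsequence on which they converge to some $\pi$. Adding $c_i$ multiplies the prior odds by $e^{2c_i}$, so we may choose $c_i\to0$ to make every prior exactly $\pi$.

On $S_i$ the score is $\kappa+c_i$, and elsewhere it is at most $-\kappa+c_i$. Hence

$$\mathbf E_{\mu_i}[\theta e^{\theta F_i^*}\mathbf 1_{S_i}]\le-\varepsilon/4+(e^\kappa-1)+o(1)\le-3\varepsilon/20+o(1).$$

The normalizing constant in (8.1) is at most $e^{3\kappa+|c_i|}$. Thus $\mathbf E_{\sigma^i}[\theta\mathbf 1_{S_i}]\le-\varepsilon/10$ for large $i$.

Take $A=\{0,1\}$, $v=a\theta$ and $u=-a\theta$. A rational buyer earns at least zero, so $V^+\le0$. For each $\delta$, let the seller choose $i$ large enough for Lemma 8.1, with $i\to\infty$. Outside an event of vanishing discounted probability, the buyer purchases exactly on $S_i$. So $\liminf V_\delta\ge\varepsilon/10$.

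**Suppose (W2) fails.** Then there are a continuous $g$ with $|g|\le1$, a number $\varepsilon>0$, and distributions $\mu_i$ with vanishing base edges and $\mathbf E_{\mu_i}[\theta g]\ge\varepsilon$. Plant the constant score $c_i\to0$ that makes the prior $1/2$. Take

$$A=\{-1,0,1\},\qquad v=a\theta-|a|\varepsilon/2,\qquad u=\theta g(p)-|a|.$$

A rational buyer plays 0 only if $|\mathbf E[\theta\mid p]|\le\varepsilon/2$, and any other action gives the seller at most zero. So $V^+\le\varepsilon/2$. By Lemma 8.1, the algorithm plays 0 with discounted probability tending to one. So $\liminf V_\delta\ge\varepsilon$. □

## 9. Depth and Dimension

### 9.1. Depth $d$ suffices

The argument is the degree reduction used by Smolensky (1997). Any $d+1$ affine functions on $\mathbb R^d$ satisfy an identity $\sum_i\lambda_i\ell_i\equiv c$ with $\lambda\ne0$. After a change of sign, either $c>0$, or $c=0$ and some $\lambda_i>0$. In both cases no offer has $\ell_i<0$ for all $i$ with $\lambda_i>0$ and $\ell_i\ge0$ for all other $i$.

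So any $d+1$ queries $\chi_0,\dots,\chi_d$ omit some sign pattern $\xi$, which means that

$$\prod_{i=0}^d(1+\xi_i\chi_i)\equiv0.$$

Expanding writes their product as a signed sum of $2^{d+1}-1$ shorter products. A product of at most $d$ queries is a tree of depth at most $d$. By induction, when $k\ge d$, a product of $s$ queries is an ensemble of norm at most $2^{(d+1)s}$. Expanding in monomials, every $[-1,1]$-valued function of $s$ queries is an ensemble with norm bounded in terms of $s$ and $d$.

If an ensemble of norm $B$ has edge $\varepsilon$, some base classifier has edge at least $\varepsilon/B$. A product of two trees depends on fewer than $2^{k+1}$ queries, which gives (W1). A continuous function is uniformly close to a step function on a grid, which gives (W2). The same argument applies to single-coordinate queries.

### 9.2. Smaller depth fails

By spreading attributes over many scales, the seller makes a hyperplane see only one attribute at a time.

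**Lemma 9.1.** *Let $(\theta,x)\in\{-1,1\}\times\{-1,1\}^d$ be random, with $\theta$ orthogonal to every polynomial in $x$ of degree at most $k$. For each $\rho>0$ there is a finitely supported random offer $p$, with $\operatorname{sgn}p_i=x_i$, under which every member of $\mathcal H_k$ has edge at most $\rho$.*

*Proof.* Let $Q=(d+2)^2$. Draw $z_1,\dots,z_d$ uniformly from $\{1,\dots,N\}$, independently of each other and of $(\theta,x)$. Put $p_i=x_iQ^{-z_i}$.

Fix $\ell(p)=c_0+\sum_ic_ip_i$. Its terms have magnitudes $|c_0|$ and $|c_i|Q^{-z_i}$. Call two nonzero magnitudes *close* if their ratio lies in $[1/(d+1),d+1]$. Every pair involves some $z_i$. Given the other exponents, at most one value of $z_i$ makes the pair close, since $Q>(d+1)^2$. So some pair is close with probability at most $\binom{d+1}2/N$.

If no pair is close and $\ell\not\equiv0$, the largest magnitude exceeds the sum of the others. Given $z$, the query is then a constant or $\pm x_i$ for a single $i$.

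A tree has fewer than $2^k$ queries. Outside a set of $z$ of probability at most $2^k\binom{d+1}2/N$, it is therefore a depth-$k$ tree in the coordinates of $x$. Such a tree is a polynomial of degree at most $k$, so its edge given $z$ is zero. Take $N$ large. □

*Proof of Theorem 6.2.* For $k\ge d$, combine Section 9.1 with Theorem 6.1(a).

For $k<d$, take $x$ uniform and $\theta=x_1\cdots x_d$, the parity example of Minsky and Papert (1969). By Lemma 9.1, all base edges can be made arbitrarily small. Yet the product of the $d$ coordinate signs has edge one. By Lemma 5.2(b), (W1) fails, and Theorem 6.1(b) completes part (a).

For part (b), choose $q$ disjoint blocks of $k$ coordinates. Let $h_j\in\mathcal H_k$ be the product of the signs in block $j$. Draw $\theta$ uniformly. Independently, draw $y\in\{-1,1\}^q$ as follows: with probability $1/(q+1)$ all entries are 1, and otherwise $y$ is uniform among the vectors with sum $-1$. Then $\mathbf Ey_j=0$. Draw $x$ uniformly subject to $h_j=\theta y_j$ for every $j$.

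A monomial has conditional mean zero given $(\theta,y)$ unless its variables form a union of whole blocks. The only such monomials of degree at most $k$ are $1$ and the $h_j$, and these are orthogonal to $\theta$. So Lemma 9.1 applies.

Plant $F^*=\kappa\sum_jh_j$ with $\kappa>0$. Since $\theta F^*=\kappa\sum_jy_j$, the tilt (8.1) leaves the prior at $1/2$. Under the tilted distribution, $\theta F^*=-\kappa$ with probability

$$\frac{qe^{-\kappa}}{qe^{-\kappa}+e^{q\kappa}}.$$

By Lemma 8.1, this is a lower bound on $\liminf V_\delta$. Let $\kappa\to0$.

The products and planted scores above use only coordinate signs, so the proof also covers single-coordinate queries. □

The example of the Introduction has $d=2$, $k=1$, uniform $x$, and $\theta=-x_1x_2$. Planting $F^*=\kappa(x_1+x_2-1)$ gives probabilities proportional to $(1,1,1,e^{4\kappa})$, and the table sets $e^{4\kappa}=2$. The score is positive only at $(+,+)$.

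Against general hyperplanes, these strategies use offers with on the order of $(1-\delta)^{-2}$ digits. Against single-coordinate queries no such precision is needed, since each query already sees just one attribute.

## 10. Conclusion

An ensemble can approximate every continuous function and still be unable to correct its errors on the regions that its own classifiers create. With a fixed distribution of data this gap eventually closes. A patient seller can keep it open. Weak learnability of products is exactly the additional condition that prevents her from doing so, provided the stopping rule is suitably chosen.

The positive result is asymptotic, and the rule of Section 7 comes with no useful rate. The best rate for unmodified AdaBoost remains open, as does its behavior when it runs beyond the admissible range.

## Appendix A. Preliminary Results

I use the following standard bound. Suppose the functions in a class are bounded by $C$ and have at most $N$ distinct restrictions to any $n$ points. Then, for independent observations from $\sigma$,

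$$\mathbf E\sup_f|\mathbf E_nf-\mathbf E_\sigma f|\le2C\sqrt{2\log(2N)/n}. \tag{A.1}$$

A binary class of VC dimension $D$ has $N\le(n+1)^D$. See Shalev-Shwartz and Ben-David (2014, Chapters 6 and 26).

**Proof of Lemma 4.1.** For $0\le\alpha\le\alpha_t$ we have $\gamma_t\ge\tanh\alpha$, so

$$L_n(F_{t-1}+\alpha h_t)=L_n(F_{t-1})(\cosh\alpha-\gamma_t\sinh\alpha)\le L_n(F_{t-1})/\cosh\alpha.$$

Equality holds at $\alpha_t$, which gives (a).

For (b), the coefficients $c_i$ of the partial iterate satisfy $\sum_i\log\cosh c_i\le\log(1/\eta)$. Each therefore lies in a bounded interval, on which $c^2$ is at most a constant times $\log\cosh c$. Cauchy–Schwarz gives the bound on the norm.

For (c), take $\eta<1$ and suppose $L_n(F_t)>L_n(G)+\eta$. All losses up to round $t$ then exceed $\eta$. For $s\le t$, convexity and (b) give

$$\eta<L_n(F_{s-1})-L_n(G)\le\mathbf E_n\big[\theta e^{-\theta F_{s-1}}(G-F_{s-1})\big]\le\gamma_s\big(B+\sqrt{Ks}\big).$$

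Since $\alpha_s\ge\gamma_s$, it follows that $K\ge\sum_{s\le t}\eta^2/(B+\sqrt{Ks})^2$. The series diverges, so $t$ is bounded in terms of $B$ and $\eta$. □

**Proof of Lemma 5.2.** (a) Let $S$ be finite and $f\in\mathcal G$. Take $\gamma$ from Definition 5.1 and put $B=1/\gamma$. Every signed measure on $S$ of total variation at most one has the form $\mu(1,\cdot)-\mu(-1,\cdot)$ for a labelled distribution $\mu$ on $S$. By the minimax theorem,

$$\min_{\|G\|\le B}\max_{p\in S}|f(p)-G(p)|=\max_\mu\Big(\mathbf E_\mu[\theta f]-B\max_{h\in\mathcal H}\mathbf E_\mu[\theta h]\Big).$$

If the edge of $f$ is below $\varepsilon$, the bracket is below $\varepsilon$. Otherwise it is at most $1-B\gamma=0$.

(b) Suppose $h_1\cdots h_s$ has edge at least $\varepsilon$. Replace the label $\theta$ by $\theta h_3\cdots h_s$. Now $h_1h_2$ has edge at least $\varepsilon$, so some $h$ has edge at least $\gamma$. Under the original labels, the shorter product $hh_3\cdots h_s$ has edge at least $\gamma$. Induct on $s$.

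(c) The function $\varphi$ is a sum of $2^s$ monomials with coefficients in $[-1,1]$. If $g\varphi$ has edge at least $\varepsilon$, then $g\Pi$ has edge at least $2^{-s}\varepsilon$ for some product $\Pi$ of $s$ base classifiers. Replace $\theta$ by $\theta\Pi$ and apply (W2). This bounds the edge of some $h\Pi$ below by a positive constant that depends only on $\varepsilon,s,g$. Apply (b). □

**Proof of Proposition 5.3.** Let $L_\sigma(F)=\mathbf E_\sigma e^{-\theta F}$, and let $L^*$ be its infimum over all functions. Every real function on the finite set of offers extends to a continuous function on $P$. By (W2) and Lemma 5.2(a), there are ensembles with loss arbitrarily close to $L^*$.

Almost surely, $\sigma_n/\sigma\to1$ on the support of $\sigma$. Thus $L_n$ and $L_\sigma$ agree up to a factor tending to one, uniformly over scores. Lemma 4.1(c) now gives $L_\sigma(F_{T_n})\to L^*$.

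The loss is a sum over offers of $\sigma(1,p)e^{-F(p)}+\sigma(-1,p)e^{F(p)}$. Each term must approach its infimum, which forces $\tanh F_{T_n}(p)\to\mathbf E_\sigma[\theta\mid p]$. Since $A$ is finite, the buyer's action is eventually optimal at the true posterior. The seller's payoff from $\sigma$ therefore has limit inferior at least her payoff under the worst rational reply. Take the supremum over $\sigma$. □

## Appendix B. Proof of Lemma 7.1

Write $F=F_t$ and $c=\operatorname{cal}_{s,i}(F;\sigma_n)\le2$. If $\gamma_1=1$, then $c=0$, so assume that $F$ is finite. There are finitely many patterns on the sample, so some $b\in\mathcal G(s,g_l)$, $l\le i$, has $\mathbf E_n[(\theta-\tanh F)b]=c$. Put

$$\Delta=\frac{c\,b}{2\cosh F},\qquad\text{so that }|\Delta|\le c/2\le1.$$

We have the identity $\theta e^{-\theta F}=(\theta-\tanh F)\cosh F$. Also $e^{-z}\le1-z+z^2$ for $|z|\le1$, and $L_n(F)\le1$. Hence

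$$L_n(F+\Delta)\le L_n(F)-c^2/2+c^2/4=L_n(F)-c^2/4.$$

Let $F^R$ be $F$ truncated to $[-R,R]$. Since $e^{-\theta F^R}\le e^{-\theta F}+e^{-R}$,

$$L_n(F^R+\Delta)\le L_n(F)-c^2/4+e^{1-R}.$$

Now $F^R/R\in\mathcal G(t,1)$ and $\Delta\in\mathcal G(t+s,g_l)$. By Lemma 5.2, some ensemble $G$ is within $\varepsilon$ of $F^R+\Delta$ on the sample, with norm bounded in terms of $t,s,i,R,\varepsilon$ alone. Its loss is at most $e^\varepsilon L_n(F^R+\Delta)$.

Choose $R$ and $\varepsilon$, depending only on $\eta$, so that $L_n(G)\le L_n(F)-c^2/4+\eta/8$. Lemma 4.1(c) gives $t'>t$, independent of the sample, with $L_n(F_{t'})\le L_n(G)+\eta/8$. This proves the inequality.

For the second claim, each function $(\theta-\tanh F_t)b$ is some $g_l$ times a function, bounded by 2, of $\theta$ and $t+s$ base classifiers. It is therefore a combination, with coefficients bounded by 2, of $2^{t+s+1}$ functions of the form

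$$g_l\cdot\mathbf 1\{\theta=\theta_0,\ h_1=\dots=h_{t+s}=1\}.$$

Functions of this form have at most $2i(n+1)^{D(t+s)}$ restrictions to $n$ points. Apply (A.1). □

## Appendix C. Proof of Lemma 8.1

The periods with $(1-\delta)^{-1/2}\le n\le(1-\delta)^{-2}$ carry discounted weight tending to one. All limits below are uniform over these periods. Drop the subscript $\delta$.

*Step 1: the planted score is almost stationary.* The normalizing constant in (8.1) is at least $e^{-B}$. So $|\mathbf E_\sigma[\theta e^{-\theta F^*}h]|\le e^B/n$ for every $h\in\mathcal H$. Let

$$\rho_n=\max_{h\in\mathcal H}\big|\mathbf E_n[\theta e^{-\theta F^*}h]\big|.$$

By (A.1), $\mathbf E\rho_n=O(\sqrt{\log n/n})$. Admissibility gives $\rho_n\sqrt{\overline T_n}\to0$ in probability.

Put $\beta(z)=e^{-z}-1+z\ge0$. For any ensemble $F$,

$$e^{-\theta F}=e^{-\theta F^*}\big(1-\theta(F-F^*)+\beta(\theta(F-F^*))\big).$$

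Taking empirical expectations,

$$L_n(F)\ge L_n(F^*)-\rho_n(B+\|F\|)+e^{-B}\,\mathbf E_n\beta\big(\theta(F-F^*)\big). \tag{C.1}$$

*Step 2: the norm of AdaBoost's score is controlled.* Let $\eta_0=e^{-B}/2$, so that $L_n(F^*)\ge2\eta_0$. Take $K$ from Lemma 4.1(b) for $\eta_0$.

Suppose the loss falls below $\eta_0$ by round $\overline T_n$. By continuity, some partial iterate has loss exactly $\eta_0$, and its norm is at most $\sqrt{K\overline T_n}$. This includes the case $\gamma_1=1$. Then (C.1) gives $\rho_n(B+\sqrt{K\overline T_n})\ge\eta_0$, an event of vanishing probability. So, with probability tending to one, $\|F_t\|\le\sqrt{K\overline T_n}$ for all $t\le\overline T_n$.

*Step 3: the two scores agree on the sample.* Lemma 4.1(c) gives $L_n(F_{T_n})\le L_n(F^*)+o(1)$. With (C.1) and Step 2, this yields $\mathbf E_n\beta(\theta(F_{T_n}-F^*))\to0$ in probability. Since $\beta$ is bounded away from zero outside $[-\eta,\eta]$,

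$$\sigma_n\{|F_{T_n}-F^*|>\eta\}\to0\quad\text{in probability.}$$

*Step 4: they agree on new offers.* The difference $F_{T_n}-F^*$ is an ensemble of at most $s=\overline T_n+B$ terms. On $n$ points, its base classifiers have at most $(n+1)^{Ds}$ joint patterns. Given these, each of the conditions "greater than $\eta$" and "less than $-\eta$" is a halfspace in $\mathbb R^s$, and so has at most $(n+1)^{s+1}$ patterns.

The sets in Step 3 therefore belong to a class with at most $(n+1)^{Ds+2s+2}$ patterns. By (A.1), their empirical and true probabilities differ uniformly by $O(\sqrt{s\log n/n})$ in expectation, which tends to zero. □

## Appendix D. Proof of Theorem 6.3

*Step 1: the game.* Let $\pi=1/2$, and let $A$ be the grid of mesh $\eta=10^{-6}$ in $[-2,2]$. Put

$$v=-e^{-\theta a},\qquad u=\psi(\theta a),\qquad\psi(z)=2-2e^{-z}-z.$$

The function $\psi$ is concave and peaks at $\log2$. On $[-2,2]$ it satisfies $|\psi|\le11$ and $|\psi'|\le14$.

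If $\theta$ has mean $\tanh z$, the buyer's expected loss is $\cosh(a-z)/\cosh z$. He chooses a grid point nearest to $z$, which is an endpoint if $|z|>2$. For $|z|\le2$,

$$\mathbf E\psi(\theta z)=\frac{2(\cosh z-1)-z\sinh z}{\cosh z}\le0,$$

as a comparison of power series shows. Both $\psi(2)$ and $\psi(-2)$ are negative. Hence $V^+\le14\eta$.

Truncating a score to $[-2,2]$ can only raise $\psi(\theta F)$. So against the algorithm,

$$u\ge\psi(\theta F)-14\eta. \tag{D.1}$$

*Step 2: the strategy.* Take interior offers $p_0<\dots<p_M$, with quality $(-1)^i$ at $p_i$. Give probability $1/(2M)$ to each end point and $1/M$ to the others. The prior is $1/2$, and the largest edge of a threshold is $1/M$.

*Step 3: consecutive edges cannot both be small.* Suppose $\gamma_1<1$. Let $e(h)$ and $e'(h)$ be the edges of $h$ in rounds $t$ and $t+1$, and let $R(h)=\mathbf E_{w_t}[hh_t]$. The update of the weights is

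$$w_{t+1}=w_t\,\frac{1-\gamma_t\theta h_t}{1-\gamma_t^2}.$$

Thus $(1-\gamma_t^2)e'(h)=e(h)-\gamma_tR(h)$, and every $h$ satisfies

$$|e(h)|\le\gamma_t,\qquad|e(h)-\gamma_tR(h)|\le\gamma_{t+1}.$$

It follows that, for any $R_0\in[-1,1]$ and $\zeta\ge0$, the edges of all $h$ with $|R(h)-R_0|\le\zeta$ lie in one interval of length $\gamma_t(1-|R_0|+\zeta)+\gamma_{t+1}$.

Lay the weights $w_t(p_0),\dots,w_t(p_M)$ end to end on $[0,1]$. Let $z_0$ be the position at which $h_t$ cuts, with $z_0=0$ if $h_t$ is constant. An increasing threshold that cuts at position $z$ has

$$R=R(z)=\pm(1-2|z-z_0|),$$

with the sign fixed by $h_t$. Use this formula to define $R(z)$ on all of $[0,1]$. Then $\int_0^1|R(z)|\,dz=1/2$.

Let $z$ lie in the segment belonging to $p_i$. The two increasing thresholds adjacent to $p_i$ have values of $R$ within $2w_t(p_i)$ of $R(z)$. Their edges differ by exactly $2w_t(p_i)$. So

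$$2w_t(p_i)\le\gamma_t\big(1-|R(z)|+2w_t(p_i)\big)+\gamma_{t+1}.$$

Integrate over $z$ and use $\sum_iw_t(p_i)^2\ge1/(M+1)$ to obtain

$$\frac{2(1-\gamma_t)}{M+1}\le\frac{\gamma_t}2+\gamma_{t+1}.$$

Summing over $t<T$ gives

$$\sum_{t\le T}\alpha_t\ge\sum_{t\le T}\gamma_t\ge\frac{4(T-1)}{3M+7}. \tag{D.2}$$

*Step 4: the payoff in one period.* Let $M,T,n\to\infty$ with $M^2\log n/n\to0$ and $\tau=T/M^2\le1/20$. Error terms in this step vanish in probability. By (A.1), $\gamma_1=(1+o(1))/M$.

Write $T^{-1}\sum_{t\le T}\alpha_t=c/M$. By (D.2), $c\ge4/3-o(1)$. Lemma 4.1(a) and two applications of Jensen's inequality give

$$T\log\cosh(c/M)\le-\log L_n(F_T)\le\mathbf E_n[\theta F_T]\le\gamma_1Tc/M.$$

The function $(\log\cosh z)/z$ is increasing for $z>0$ and is asymptotic to $z/2$ at zero. So $c\le2+o(1)$. It follows that

$$-\log L_n(F_T)\ge\tau c^2/2-o(1),\qquad\mathbf E_n[\theta F_T]\le\tau c+o(1).$$

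Using $1-e^{-z}\ge z-z^2/2$ for $z\ge0$,

$$\mathbf E_n\psi(\theta F_T)\ge\tau c(c-1)-\frac{\tau^2c^4}4-o(1)\ge\frac{4\tau}9-4\tau^2-o(1)\ge\frac\tau5-o(1).$$

Also $\mathbf E\|\sigma_n-\sigma\|_1\le\sqrt{(M+1)/n}\to0$. By (D.1) and the boundedness of $u$, the seller's expected payoff in the period is at least $\tau/5-14\eta-o(1)$.

*Step 5: discounting.* There are infinitely many $N$ with $T_{20N}\le40T_N$. Otherwise $T_{20^j}$ would grow at least like $40^j$, contradicting $T_n=o(n)$. For such $N$, take $\delta=1-1/N$ and $M=\lceil\sqrt{20T_{20N}}\rceil$.

Fix $\varepsilon\in(0,1)$. By monotonicity and admissibility, Step 4 applies uniformly to the periods in $[\varepsilon N,20N]$. On $[N,20N]$ we have $\tau\ge1/800-o(1)$, and these periods have limiting weight $e^{-1}-e^{-20}$. The periods outside $[\varepsilon N,20N]$ have limiting weight at most $\varepsilon+e^{-20}$. Letting $\varepsilon\to0$,

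$$\limsup_{\delta\to1}V_\delta\ge\frac{e^{-1}-e^{-20}}{4000}-11e^{-20}-14\eta>7\cdot10^{-5}>14\eta\ge V^+.\qquad\square$$
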